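# A short proof of pair-wise bounds on the mutual information of mixture data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Ashok bounded the mutual information between mixture data and a class label from below by pair-wise Chernoff divergences and from above by pair-wise Kullback–Leibler divergences. We prove each bound by drawing a second class label and applying $\ln z\le z-1$ once. No differential entropy or earlier entropy bound is needed. The upper bound is proved for all values of its variational parameters. The lower bound, as printed, allows a different Chernoff exponent for each class, and in that form it is false. We prove it with a common exponent and, more generally, with any symmetric matrix of exponents. Symmetry is also necessary for the bound to hold for all mixtures.

## I. Introduction

### A. Motivation

The mutual information $I(X;C)$ measures how much an observation $X$ reveals about its class $C$, and it controls the best achievable error rate of a classifier. If each class is modeled by a mixture, evaluating $I(X;C)$ means integrating the logarithm of a sum of densities. This can rarely be done in closed form, whereas the divergence between two individual components often can.

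Ding and Ashok [1] bounded $I(X;C)$ on both sides using only these divergences. Their proofs pass through auxiliary power sums and through entropy bounds for smaller mixtures. This paper reaches the bounds directly.

### B. Problem Statement and Contributions

Let $f_1,\dots,f_N$ be probability densities with positive weights $w_1,\dots,w_N$ summing to one. The components are partitioned into $\Pi$ nonempty classes. We draw a component $i$ with probability $w_i$, let $C$ be its class, and draw $X$ from $f_i$. The densities are arbitrary, and their differential entropies need not exist.

The main result of [1] is the pair of bounds numbered (12) and (13) there. (The estimators in [1] are assessed by simulation and are not considered here.) We give a self-contained proof of each bound, with a common plan: draw a second label $D$, write down a random variable $Z$ with $\mathrm E Z\le1$, and observe that $-\mathrm E\ln Z$ is exactly the gap in the bound.

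The lower bound needs a correction. In [1] each class $c$ may have its own exponent $\alpha_c$, and Section III gives a counterexample to that statement. We prove the bound for every choice of exponents for which it is true for all mixtures, and extend it to a separate exponent for each unordered pair of classes.

### C. Related works

With one component per class and a common exponent, both bounds go back to Haussler and Opper [2]. Kolchinsky and Tracey [3] developed them as bounds on mixture entropy. Other bounds on mixture entropy use total variation [4] or overlap integrals [5].

The simplest earlier proofs we know of are those in [1] and [3]. For the lower bound, they follow [2]: they insert a power sum of the densities, split the logarithm in two, and apply Jensen's inequality to each part. For the upper bound, [1] applies the log-sum inequality to pass to batches of components and rewrites the result in differential entropies. It then invokes the entropy bound of [3] in each batch and cancels the entropies. That entropy bound rests in turn on a variational inequality used by Hershey and Olsen [6]. Below, each of these two chains is replaced by one application of $\ln z\le z-1$.

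Several ingredients are borrowed. The batch construction and the elementary estimate (6) are from [1]. The distribution of the second label in Section II-D uses the optimal variational weights of [6]. The symmetry between a label and a fresh posterior sample is the standard Nishimori identity (see [7] for a recent use). A related symmetrization over two channel inputs appears in the study of expurgated exponents [8]. Our contribution is the two direct arguments and the exact condition on the exponents.

## II. Main Results

Write $\{c\}$ for the set of components in class $c$. The class probabilities, class densities, marginal density and posterior are

$$
P_c=\sum_{i\in\{c\}}w_i,\qquad p_c=\sum_{i\in\{c\}}\frac{w_i}{P_c}f_i,\qquad p=\sum_cP_cp_c,\qquad \eta_c=\frac{P_cp_c}{p}.
$$

Where $p=0$ we put $\eta_c=P_c$, so that $\sum_c\eta_c=1$ everywhere. With $H(C)=-\sum_cP_c\ln P_c$, the mutual information is

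$$
I=I(X;C)=\mathrm E\ln\frac{p_C(X)}{p(X)}=H(C)+\mathrm E\ln\eta_C(X).\tag{1}
$$

Both logarithms are integrable, because $t|\ln t|$ is bounded on $[0,1]$.

Our tool is Gibbs' inequality, which follows by averaging $\ln Z\le Z-1$. For a positive random variable $Z$,

$$
\mathrm EZ\le1\quad\Longrightarrow\quad \mathrm E\ln Z\le0.\tag{2}
$$

### A. Pair-wise distances

For densities $f,g$ and $\alpha\in[0,1]$, the Kullback–Leibler and Chernoff divergences are

$$
\mathrm{KL}(f\|g)=\int f\ln\frac fg,\qquad \mathrm C_\alpha(f\|g)=-\ln\int f^\alpha g^{1-\alpha}.
$$

Either may be infinite, and $e^{-\infty}=0$. We take $0^0=0$. This matters only for $\alpha\in\{0,1\}$, where the convention $0^0=1$ would give a weaker lower bound.

### B. Bounds on the mutual information

For the lower bound, choose exponents $\alpha_{cd}\in[0,1]$ and set

$$
Q_{cd}=\sum_{i\in\{c\}}\sum_{j\in\{d\}}\Big(\frac{w_i}{P_c}\Big)^{\alpha_{cd}}\Big(\frac{w_j}{P_d}\Big)^{1-\alpha_{cd}}e^{-\mathrm C_{\alpha_{cd}}(f_i\|f_j)},\qquad
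T_c=\sum_dP_d\min(1,Q_{cd}).
$$

For the upper bound, choose weights $\phi_{mc}\ge0$ and densities $f_{mc}$, with $m$ in a finite set of *batches*, such that

$$
P_c\,p_c=\sum_m\phi_{mc}f_{mc}\quad\text{for every }c.\tag{3}
$$

In [1], a batch selects one component $f_{mc}$ from each class, and each weight $w_i$ is divided arbitrarily among the batches containing $i$. Every such choice satisfies (3). Set

$$
K_{mcd}=\mathrm{KL}(f_{mc}\|f_{md}),\qquad S_{mc}=\sum_d\phi_{md}\,e^{-K_{mcd}}\ \ge\ \phi_{mc}.
$$

**Theorem.** *If $\alpha_{cd}=\alpha_{dc}$ for all $c,d$, then*

$$
I\ \ge\ I_{\rm lb}:=-\sum_cP_c\ln T_c.\tag{4}
$$

*For every decomposition (3),*

$$
I\ \le\ I_{\rm ub}:=H(C)-\sum_{m,c}\phi_{mc}\ln\frac{S_{mc}}{\phi_{mc}},\tag{5}
$$

*where terms with $\phi_{mc}=0$ are zero.*

The lower bound printed in [1] is the expression (4) with $\alpha_{cd}=\alpha_c$. This matrix is symmetric exactly when all the $\alpha_c$ agree. Appendix B shows that (4) fails for some mixture whenever the matrix is not symmetric.

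### C. Proof of the lower bound

For $a\in[0,1]$ and $u,v\ge0$, we have $u^av^{1-a}\le au+(1-a)v$ and $(u+v)^a\le u^a+v^a$. Applying the first to $p_c,p_d$, and the second to the sums defining them, gives

$$
\int p_c^{\alpha_{cd}}p_d^{1-\alpha_{cd}}\le\min(1,Q_{cd}).\tag{6}
$$

Taking $d=c$ shows that $T_c\ge P_c>0$.

Given $(C,X)$, draw a second label $D$ from the posterior $\eta(X)$. The triple $(C,D,X)$ has density $P_cP_d\,p_cp_d/p$, which is symmetric in $c$ and $d$. With all densities evaluated at $X$, put

$$
Z=\frac1{T_C}\cdot\frac{p}{p_C}\cdot\Big(\frac{p_C}{p_D}\Big)^{\alpha_{CD}}.
$$

By (6) and the definition of $T_c$,

$$
\mathrm EZ=\sum_{c,d}\frac{P_cP_d}{T_c}\int p_c^{\alpha_{cd}}p_d^{1-\alpha_{cd}}\le\sum_cP_c=1.
$$

The logarithms of the first two factors of $Z$ have means $I_{\rm lb}$ and $-I$. The logarithm of the third is

$$
\alpha_{CD}\big[\ln(p_C/p)-\ln(p_D/p)\big].
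$$

It is integrable by (1) and symmetry, and it changes sign when $C$ and $D$ are exchanged, so its mean is zero. Hence (2) gives $I_{\rm lb}-I=\mathrm E\ln Z\le0$. $\blacksquare$

### D. Proof of the variational upper bound

Draw $(M,C)=(m,c)$ with probability $\phi_{mc}$, and then draw $X$ from $f_{mc}$. By (3), $(C,X)$ has its original law. Given $(M,C)=(m,c)$, and independently of $X$, draw a second label $D=d$ with probability $\phi_{md}e^{-K_{mcd}}/S_{mc}$. Then $K_{MCD}$ is finite almost surely. With all functions evaluated at $X$, put

$$
Z=\eta_C\cdot\frac{S_{MC}}{\phi_{MC}}\cdot\Big(e^{K_{MCD}}\frac{f_{MD}}{f_{MC}}\Big).
$$

The density of $(M,C,D,X)$ is $\phi_{mc}f_{mc}\,\phi_{md}e^{-K_{mcd}}/S_{mc}$. Wherever it is positive, its product with $Z$ is $\eta_c\,\phi_{md}f_{md}$. Since $\sum_c\eta_c=1$,

$$
\mathrm EZ\le\sum_{m,d}\phi_{md}\int f_{md}\sum_c\eta_c=1.
$$

The logarithms of the first two factors of $Z$ have means $I-H(C)$ and $H(C)-I_{\rm ub}$. The logarithm of the third has mean zero given $(M,C,D)$, by the definition of $K_{mcd}$. Hence (2) gives $I-I_{\rm ub}=\mathrm E\ln Z\le0$. $\blacksquare$

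## III. Numerical example

The following example shows that class-dependent exponents can invalidate the lower bound. Take two equally likely classes with one component each. Let $p_1$ be uniform on $[0,1/16]$ and $p_2$ uniform on $[0,1]$. The marginal density is $17/2$ on $[0,1/16]$ and $1/2$ on the rest of $[0,1]$, so

$$
I=\frac12\ln\frac{32}{17}+\frac1{32}\ln\frac2{17}+\frac{15}{32}\ln2=3\ln2-\frac{17}{32}\ln17=0.5742\ldots
$$

Choose $\alpha_1=1/4$ and $\alpha_2=3/4$, as [1] permits. Then $Q_{11}=Q_{22}=1$ and $Q_{12}=Q_{21}=1/8$. The claimed lower bound is

$$
\ln\frac{16}{9}=0.5753\ldots>I.
$$

The error in [1] is the last equality of its equation (14), which discards the term

$$
-\ln\int p\sum_c\frac{P_c\,p_c^{1-\alpha_c}}{\sum_dP_d\,p_d^{1-\alpha_c}}.
$$

With a common exponent, the sum over $c$ equals one and the term vanishes. Otherwise the denominator depends on $c$, and the cancellation is lost. The simulations in [1] use $\alpha=1/2$ throughout and are unaffected.

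## IV. Conclusion

Both pair-wise bounds are instances of Gibbs' inequality once a second class label is introduced. For the lower bound, that label is a posterior sample, and its symmetry with the true label determines which Chernoff exponents are allowed. For the upper bound, it is drawn within a batch, using weights given by the Kullback–Leibler divergences.

## Appendix A: The minimization of $I_{\rm ub}$

Ding and Ashok also show, by a Hessian calculation, that minimizing $I_{\rm ub}$ over $\phi$ is a convex problem. This can be read off from (5). Fix the densities $f_{mc}$ and write

$$
I_{\rm ub}=H(C)+\sum_{m,c}\phi_{mc}\ln\frac{\phi_{mc}}{S_{mc}}.
$$

The function $(u,s)\mapsto u\ln(u/s)$ is the perspective of the convex function $u\ln u$, so it is jointly convex. It extends continuously to the cone $0\le u\le s$. Both $\phi_{mc}$ and $S_{mc}$ are linear in $\phi$, as are the constraints, and convexity follows.

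## Appendix B: On the symmetry of the exponents

**Proposition.** *For every nonsymmetric $\Pi\times\Pi$ matrix with entries $\alpha_{cd}\in[0,1]$, there is a mixture with one component per class for which $I_{\rm lb}>I$.*

*Proof.* Relabel the classes so that $a=\alpha_{12}$ is smaller than $b=\alpha_{21}$. First suppose $\Pi=2$. Let $p_1$ be uniform on $[0,\rho]$ and $p_2$ uniform on $[0,1]$, where $0<\rho<1$, and let $P_1=\varepsilon$. Then $Q_{12}=\rho^{1-a}$ and $Q_{21}=\rho^b$, so

$$
\begin{aligned}
I&=-\varepsilon\ln\big(\varepsilon+(1-\varepsilon)\rho\big)-(1-\varepsilon)\Big[\rho\ln\Big(1-\varepsilon+\frac\varepsilon\rho\Big)+(1-\rho)\ln(1-\varepsilon)\Big],\\
I_{\rm lb}&=-\varepsilon\ln\big(\varepsilon+(1-\varepsilon)\rho^{1-a}\big)-(1-\varepsilon)\ln\big(1-\varepsilon+\varepsilon\rho^b\big).
\end{aligned}
$$

For fixed $\rho$, the square bracket is $O(\varepsilon^2)$ as $\varepsilon\to0$. Therefore

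$$
I_{\rm lb}-I=\varepsilon\big(1-\rho^b+a\ln\rho\big)+O(\varepsilon^2).
$$

With $\rho=e^{-t}$, the coefficient of $\varepsilon$ is $(b-a)t+O(t^2)$, which is positive for small $t>0$. Fixing such a $t$ and then taking $\varepsilon$ small gives $I_{\rm lb}>I$.

If $\Pi>2$, halve $P_1$ and $P_2$ and divide the remaining probability among the other classes. Give those classes uniform densities on disjoint intervals outside $[0,1]$. This halves both $I$ and $I_{\rm lb}$ and adds the same quantity, $\frac12\ln2-\sum_{c>2}P_c\ln P_c$, to each. The strict inequality is preserved. $\blacksquare$
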